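# Condensation of eigenvalues in Erdős–Rényi graphs of large mean degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an Erdős–Rényi graph is biased towards having many degrees in an interval, the degrees can condense through a first-order transition. Guzmán-González, Pérez Castillo and Metz asked whether the eigenvalues of the adjacency matrix can do the same. We prove that they do. At a bias of the order of the mean degree $c$, the fraction of eigenvalues in a spectral window jumps from a value that vanishes as $c\to\infty$ to a value bounded away from zero, and its rate function is not convex. This holds for every sufficiently large fixed $c$, depending on the window. The window may be any interval $[a,b]$ with $a<b$ whose endpoints are not totally real algebraic integers, any compact interval containing $0$, $\pm1$ or $\pm\sqrt2$, or any nonzero, nonnegative continuous function of compact support. For the multiplicity of a single tree eigenvalue $\lambda$, we locate the transition at $\tau c/2+O(\ln c)$ and show that the jump tends to $1/\tau$, where $\tau$ is the size of the smallest tree with eigenvalue $\lambda$.

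## I. Introduction

Sparse random graphs model systems in which each unit interacts with finitely many others. The basic example is the Erdős–Rényi (ER) graph [1], whose $N$ nodes are joined independently with probability $c/N$. Its rare samples can differ sharply from its typical ones, and biasing the ensemble towards them can produce phase transitions.

Metz and Pérez Castillo [2] found such a transition by rewarding every node whose degree lies in a fixed interval. For large $c$, the fraction of these nodes jumps at a critical reward. Reference [3] studied the effect of this *condensation of degrees* on the Ising model and on the spectrum. It closed by asking whether the eigenvalues themselves undergo a similar condensation.

In the Gaussian ensembles, strict convexity of the rate function [4] excludes such a jump. For sparse graphs, the replica method gives expressions for the cumulant generating functions of spectral observables [5–7]. Rate functions are then obtained under an assumption of differentiability [5] or convexity [7]. On the rigorous side, Bordenave and Caputo [8] proved a large deviation principle for the local structure at fixed $c$, and Augeri [9] proved one for the spectrum at diverging mean degree. Chin [10] recently established a first-order transition for lower tails of subgraph counts, also at diverging mean degree.

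Here we answer the question of Ref. [3] affirmatively. Once $c$ is large enough, eigenvalues condense in every continuous window, however narrow and wherever placed. They also condense in every bounded interval of positive length whose endpoints are not atoms of the typical spectral density. For these windows and degrees both assumptions above fail, and the Legendre transform returns only the convex envelope of the rate function.

The mechanism is as follows. Most eigenvalues have size $\sqrt c$. To fill a bounded window, a fraction $s$ of the nodes can give up almost all their edges, at a cost $c(s-s^2/2)$. We call these nodes a droplet. The cost is concave, which favors a jump. However, a droplet may use its remaining edges to the bulk to place more eigenvalues in the window, and the bulk reacts to a growing droplet at the same order $s^2$. We do not identify the best droplet. We show that *every* droplet can be rewired so that this reaction reduces its spectral density by a factor no worse than $e^{-s/3}$, at all energies at once. Its cost per node falls by the factor $1-s/2$, which is smaller.

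Our main tool is the hyperbolic geometry of Green's functions, used earlier for trees in Ref. [11] and for mean-field equations in Ref. [12]. Representing the bulk by imaginary self-energies is an idea from scattering theory [13]. The treatment of endpoints and of single eigenvalues builds on Salez's theory of spectral atoms [14].

Section II defines the model and states the results. Section III introduces droplets, and Section IV estimates their cost. Section V proves the theorems, and Section VI lists what remains open. Two appendices contain the proofs of three lemmas.

## II. Condensation of eigenvalues

### A. Model definitions

Let $\mathbf C$ be the adjacency matrix of the ER graph, with law $P_{\rm ER}$, degrees $K_v$ and eigenvalues $\lambda_1,\dots,\lambda_N$. We always take $N\to\infty$ first, at fixed $c$.

A *continuous window* is a nonzero, nonnegative continuous function of compact support. A *window* $\varphi$ is a continuous window or an indicator $I_{[a,b]}$. The observable, the biased ensemble and the cumulant generating function are

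$$
F_\varphi=\frac1N\sum_{j}\varphi(\lambda_j),\qquad
P_y(\mathbf C)\propto P_{\rm ER}(\mathbf C)\,e^{yNF_\varphi},\qquad
\mathcal G(y)=\lim_{N\to\infty}\frac1N\ln\left\langle e^{yNF_\varphi}\right\rangle_{\rm ER}.
$$

Let $\tau(\lambda)$ be the least number of nodes of a tree with eigenvalue $\lambda$, and $\tau(\lambda)=\infty$ if there is none. It is finite exactly when $\lambda$ is a totally real algebraic integer [15]. These numbers form a countable dense set, and they are the atoms of the typical spectral density [14].

Finite graphs *converge locally* to a law $\mathcal L$ on rooted graphs if the neighborhood of a uniform node $o$ converges in law. We use three known results.

**(K1)** If finite graphs converge locally to $\mathcal L$, their eigenvalue distribution functions converge uniformly to that of a measure $\rho_{\mathcal L}$ ([16,17]; see [14, Theorem 1]). By a diagonal argument, $\int\varphi\,d\rho_{\mathcal L}$ is continuous on the closed set of local limits.

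**(K2)** The neighborhood law of the ER graph obeys a large deviation principle with speed $N$ and a good rate function $\mathcal I$. It is finite only at unimodular laws on trees [8, Theorems 1.2 and 1.8].

**(K3)** For a unimodular law on trees, let $\mathfrak S$ be the set of nodes whose spectral measure has an atom at $\lambda$, and let $\partial\mathfrak S$ be its outer boundary. The components of $\mathfrak S$ are finite trees with eigenvalue $\lambda$. If $n_o$ is the size of the component of the root, then [14, Theorem 2 and Eq. (44)]

$$
\rho_{\mathcal L}(\{\lambda\})=\mathbb E\left[\mathbf 1_{o\in\mathfrak S}/n_o\right]-\mathbb P(o\in\partial\mathfrak S).
$$

By (K1), (K2), the contraction principle and Varadhan's lemma [18], $F_\varphi$ obeys a large deviation principle with rate function $\Psi$, where

$$
\Psi(f)=\min\Big\{\mathcal I(\mathcal L):\int\varphi\,d\rho_{\mathcal L}=f\Big\},\qquad
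\mathcal G(y)=\max_f\,[\,yf-\Psi(f)\,].
$$

We call the maximizers $f$ the *equilibrium values* at $y$. Under $P_y$, the variable $F_\varphi$ concentrates on them. They are nondecreasing in $y$, and the smallest and largest are the one-sided derivatives $\mathcal G'(y^-)$ and $\mathcal G'(y^+)$.

### B. Main results

**Theorem 1.** *Let $\varphi$ be one of the following:*

1. *a continuous window;*
2. *$I_{[a,b]}$, with $a<b$ and $\tau(a)=\tau(b)=\infty$;*
3. *$I_{[a,b]}$, where $[a,b]$ contains one of $0,\pm1,\pm\sqrt2$, or contains a point $\lambda$ with $\tau(\lambda)<\infty$ and is shorter than a positive constant depending on $\lambda$.*

*There are constants $c_0,\Delta,A_1,A_2>0$, depending on $\varphi$, such that for every $c\ge c_0$ the function $\mathcal G$ fails to be differentiable at a point $y_c\in[A_1c,A_2c]$, with*

$$
\mathcal G'(y_c^+)\ge\Delta,\qquad \lim_{c\to\infty}\mathcal G'(y_c^-)=0 .
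$$

*Moreover, $\Psi$ is not convex for $c\ge c_0$.*

For a single eigenvalue, the position and size of the jump are explicit.

**Theorem 2.** *Let $\tau=\tau(\lambda)<\infty$ and $\varphi=I_{\{\lambda\}}$. As $c\to\infty$, uniformly in $y\ge0$,*

$$
\mathcal G(y)=\max\{0,\;y/\tau-c/2\}+O(\ln c).
$$

*There is a point $y_c=\tau c/2+O(\ln c)$ with $\mathcal G'(y_c^-)\to0$ and $\mathcal G'(y_c^+)\to1/\tau$.*

## III. Droplets attached to a bulk

### A. The cavity equations

Let $\mathbb H$ be the open upper half-plane and $V$ a finite set of types. Let $k$ and $t$ be symmetric nonnegative matrices on $V$, with $k$ integer valued. For fields $\zeta\in\mathbb H^V$, consider

$$
-\frac1{G_v}=\zeta_v+\sum_wk_{vw}\,g_{wv}+\sum_wt_{vw}\,G_w,\qquad
-\frac1{g_{vw}}=-\frac1{G_v}-g_{wv},
\tag{1}
$$

with one unknown $g_{vw}$ for each ordered pair with $k_{vw}\ge1$. For $t=0$ these are the cavity equations [19]. For $k=0$ they form a quadratic vector equation [20].

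**Lemma 1.** *Equations (1) have a unique solution with all entries in $\mathbb H$, and it is holomorphic in $\zeta$. If $\zeta=\zeta'$ outside a set $T$, then*

$$
\sum_v\min\{\operatorname{Im}\zeta_v,\operatorname{Im}\zeta'_v\}\,|G_v(\zeta)-G_v(\zeta')|\le2|T| .
\tag{2}
$$

*If $d$ is the hyperbolic distance of the metric $|d\zeta|/\operatorname{Im}\zeta$, then for all $\zeta,\zeta'$,*

$$
\operatorname{Im}G_v(\zeta')\ge e^{-\max_wd(\zeta_w,\zeta'_w)}\operatorname{Im}G_v(\zeta).
\tag{3}
$$

The proof is in Appendix A. Directly from (1), both $|G_v|$ and $|g_{vw}|$ are at most $1/\operatorname{Im}\zeta_v$, and

$$
G_v=\frac{g_{vw}}{1-g_{vw}g_{wv}}=g_{vw}+g_{vw}^2G_w,\qquad
|G_v|\sum_wk_{vw}\operatorname{Im}g_{wv}\le1 .
\tag{4}
$$

We often use the identity $\operatorname{Im}g=|g|^2\operatorname{Im}(-1/g)$.

When $t=0$ and $\zeta\equiv z$, the quantity $G_v$ is a diagonal resolvent entry of the tree in which every node of type $v$ has $k_{vw}$ neighbors of type $w$. Let $\rho^k$ be the probability measure with Stieltjes transform $|V|^{-1}\sum_vG_v(z)$. This tree, with a uniform root type, is the local limit of uniform random graphs with $n$ nodes of each type and these degrees [21]. For $k=\mathbf C$ it is the universal cover of the graph.

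### B. Droplets

A *droplet* is a system (1) on a disjoint union $V=S\cup B$, with $S$ nonempty. The matrix $k$ is the adjacency matrix of a simple graph on $S$, and $t$ only couples $S$ to $B$. The elements of $B$ are called *ports*. They stand for bulk nodes.

Put $\zeta=z$ on $S$ and $\zeta=i$ on $B$. For $x\in S$, the function $G_x(z)$ maps $\mathbb H$ to itself, and $-1/G_x=z+O(1)$ as $\operatorname{Im}z\to\infty$. It is therefore the Stieltjes transform of a probability measure $\nu_x$. The *spectral measure of the droplet* is

$$
\nu=|S|^{-1}\sum_{x\in S}\nu_x .
$$

It is symmetric about zero, because uniqueness gives $G(-\bar\zeta)=-\overline{G(\zeta)}$.

The *load* on a port $p$ is

$$
m_p=1+\zeta_pG_p=-G_p\sum_{x\in S}t_{xp}G_x .
$$

Each load stays close to a disc that does not depend on the energy.

**Lemma 2.** *Every droplet admits numbers $\ell_p\in[0,1]$, $p\in B$, with $\sum_p\ell_p\le|S|$ and the following property. If $\zeta_p=ie^{h_p}$ with $|h_p|\le\epsilon\le1/10$ for all ports, then for any fields in $\mathbb H$ on $S$,*

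$$
|m_p-\ell_p/2|\le(1/2+3\epsilon)\,\ell_p .
$$

The next lemma is a version of Salez's bound on atoms [14] for short intervals. It is uniform over all droplets, with no restriction on their degrees.

**Lemma 3.** *For every real $\lambda$,*

$$
\limsup_{\eta\to0}\ \sup_\nu\ \nu([\lambda-\eta,\lambda+\eta])\le1/\tau(\lambda),
$$

*where $\nu$ ranges over the spectral measures of droplets.*

These lemmas are proved in Appendices A and B.

For continuous $\psi\ge0$ of compact support, let $\kappa(\psi)=\sup_\nu\int\psi\,d\nu$. For a window $\varphi$, define

$$
\kappa_-(\varphi)=\sup_{\psi\le\varphi}\kappa(\psi),\qquad
\kappa_+(\varphi)=\inf_{\psi\ge\varphi}\kappa(\psi).
$$

## IV. The cost of a droplet

### A. Small deviations

We first show that a cheap deviation does no better than a droplet that pays $c$ for each of its nodes.

**Proposition 1.** *For every window $\varphi$ and every $\kappa'>\kappa_+(\varphi)$, there is $\delta_0>0$ such that, uniformly in $f$ as $c\to\infty$,*

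$$
\Psi(f)\ge c\min\{f/\kappa',\,\delta_0\}-o(c).
$$

*Proof.* It suffices to show that, for each fixed $\delta\in(0,\delta_0]$ and all large $c$,

$$
\Psi(f)<\delta c\quad\Longrightarrow\quad f\le\kappa'\delta .
\tag{5}
$$

The proposition follows by applying (5) on finer and finer finite grids of $\delta$.

*Step 1: regularity of the graph.* Fix $\epsilon\in(0,1)$. We claim that there are $\theta\in(0,\epsilon/20)$ and $\xi>0$ for which the following properties hold with probability at least $1-e^{-\delta cN}$. Here $\delta$ is small, then $c$ is large, then $N$ is large.

- **(P1)** For all node sets $U,W$, we have $\big|\sum_{v\in U,w\in W}\mathbf C_{vw}-c|U||W|/N\big|\le5\sqrt\delta\,cN$.
- **(P2)** The set $S=\{v:K_v<\theta c\}$ has at most $(1+\epsilon)\delta N$ nodes.
- **(P3)** If $|U|\le\xi N$, at most $\epsilon\delta N$ nodes have more than $\theta^3c$ neighbors in $U$.

For given $U$ and $W$, Bernstein's inequality bounds the failure probability in (P1) by $2e^{-2\delta cN}$.

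For (P2), take a set of $m=\lceil(1+\epsilon)\delta N\rceil$ nodes. The probability that at most $\theta cm$ edges leave it is at most

$$
\theta^{-\theta cm}e^{-(1-\theta)(1-3\delta)cm}.
$$

This is below $e^{-(1+\epsilon/2)\delta cN}$ for small $\theta$ and $\delta$.

For (P3), a violating set of $m=\lceil\epsilon\delta N\rceil$ nodes is joined to $U$ by at least $\theta^3cm/2$ edges. This has probability at most $(2e\xi/\theta^3)^{\theta^3cm/2}$, which is below $e^{-2\delta cN}$ if $\xi$ is small in terms of $\epsilon$ and $\theta$.

The union bounds cost a factor $4^N$, which is absorbed for large $c$. This proves the claim.

*Step 2: extracting a droplet.* Fix a graph satisfying (P1)–(P3), and let $B$ be the complement of $S$. Define a droplet by the graph induced on $S$ and the couplings $t_{xp}=\mathbf C_{xp}\sqrt c/K_p$. Let $\nu$ be its spectral measure. If $S$ is empty, read all terms involving $S$ as zero.

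Fix $z\in\mathbb H$ and put $\eta=\operatorname{Im}z$. We will prove that

$$
\left|N\operatorname{Im}\!\int\frac{d\rho^{\mathbf C}(E)}{E-z}-|S|\operatorname{Im}\!\int\frac{d\nu(E)}{E-z}\right|\le\frac{11\,\epsilon\delta N}{\eta},
\tag{6}
$$

when $\delta$ is small in terms of $\epsilon$, and $c$ is large in terms of $\epsilon,\delta,z$. Constants in $O(\cdot)$ may depend on $\theta$ and $z$.

Solve (1) with $k=\mathbf C$ and $t=0$, using the field $z$ on $S$ and $z+i\sqrt c\,\chi_p$ on $B$, where $\chi\in[0,\theta/2]^B$. Put

$$
\sigma_p=c^{-1/2}\sum_{p'\in B,\ p'\sim p}g_{p'p},\qquad
\Pi(u)=\operatorname{Re}u+i\max\{\operatorname{Im}u,\theta/2\}.
$$

By Brouwer's theorem we can choose $\chi$ with $\chi_p=(\theta/2-\operatorname{Im}\sigma_p)_+$ for every $p$. Then

$$
-1/G_p=z+\sqrt c\,\Pi(\sigma_p)+\sum_{x\in S,\ x\sim p}g_{xp}.
$$

Thus $|G_p|\le2/(\theta\sqrt c)$ and $g_{pw}=G_p+O(1/c)$. Also $\operatorname{Im}g_{px}\ge\frac12\theta\sqrt c\,|g_{px}|^2$ and $\operatorname{Im}g_{xp}\ge\eta|g_{xp}|^2$ for $x\in S$. By (4),

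$$
\sum_{p\in B,\ p\sim x}|G_p-g_{px}|\le\frac2{\theta\sqrt c},\qquad
\sum_{x\in S,\ x\sim p}|G_x-g_{xp}|\le\frac1\eta .
$$

Consequently $G_x$, $g_{xx'}$ and $K_pG_p/\sqrt c$ solve the equations of the droplet exactly, for some fields

$$
\zeta_x=z+O(c^{-1/2}),\qquad
\zeta_p=\frac c{K_p}\,\omega_p,\qquad
\omega_p=\Pi(\sigma_p)+O(c^{-1/2}).
$$

*Step 3: almost all port fields are close to $i$.* Put $u_p=\sqrt c\,G_p$ on $B$ and $u_x=0$ on $S$. Let $\bar u$ be the mean of $u$ over all nodes. Note that $|u_v|\le2/\theta$.

Apply (2) to the droplet with $T=S$, sending the comparison fields on $S$ to $i\infty$. This gives

$$
\sum_p\operatorname{Im}\omega_p\,|u_p+1/\omega_p|\le2|S| .
$$

Next, $\sigma_p=c^{-1}\sum_{w\sim p}u_w+O(K_pc^{-3/2})$. Hence (P1) gives $\sum_p|\sigma_p-\bar u|\le C_\theta\sqrt\delta N$ for large $c$, where $C_\theta$ denotes constants depending only on $\theta$. Since $\Pi$ is Lipschitz and $|\Pi|\ge\theta/2$, the two bounds imply

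$$
\frac1N\sum_v|u_v+1/\Pi(\bar u)|\le C_\theta\sqrt\delta .
\tag{7}
$$

In particular, $\bar u$ nearly solves $u=-1/\Pi(u)$. The only solution with $\operatorname{Im}u\ge0$ is $u=i$. Indeed, writing $\Pi(u)=u+i\chi$ with $0\le\chi\le\theta/2$ gives $u=i(\sqrt{\chi^2+4}-\chi)/2$. Then $\operatorname{Im}u>\theta/2$, so $\chi=0$.

By compactness and (7), the set $U=\{v:|u_v-i|>\theta\}$ has at most $\xi N$ nodes when $\delta$ is small. Let $T$ be the set of ports with more than $\theta^3c$ neighbors in $U$. By (P3), $|T|\le\epsilon\delta N$. For $p\notin T$, the bound $K_p\ge\theta c$ gives

$$
|\sigma_p-iK_p/c|\le\theta K_p/c+\theta^3(1+2/\theta)+O(K_pc^{-3/2})\le4\theta K_p/c .
$$

Hence $\chi_p=0$ and $|\zeta_p-i|\le5\theta$ for all $p\notin T$.

Now (6) follows by adding four errors.

- Removing the fields $\chi$ from the graph changes $\sum_vG_v$ by at most $2|T|/\eta$, by (2).
- The nodes of $B$ contribute $\sum_p|G_p|=O(N/\sqrt c)$.
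- Resetting the droplet fields to $i$ on $T$ changes $\sum_{x\in S}G_x$ by at most $4|T|/\eta$, by (2).
- All fields are then within hyperbolic distance $\epsilon$ of $z$ or $i$. Resetting them changes $\sum_{x\in S}\operatorname{Im}G_x$ by at most $2\epsilon|S|/\eta$, by (3).

*Step 4: conclusion.* Choose a continuous window $\psi\ge\varphi$ with $\kappa(\psi)<\kappa'$. Poisson kernels span a dense subspace of the continuous functions on the circle. So for every $\epsilon'>0$ there are finitely many $a_j\in\mathbb R$ and $z_j\in\mathbb H$ with

$$
\Big|\psi(E)-\sum_ja_j\operatorname{Im}\frac1{E-z_j}\Big|\le\frac{\epsilon'}{1+E^2}.
$$

Apply (6) at $z=i$ and at each $z_j$. Choosing first $\epsilon'$ and then $\epsilon$ small, we obtain $\int\psi\,d\rho^{\mathbf C}\le\kappa'\delta$ for every graph satisfying (P1)–(P3). This choice also fixes $\delta_0$.

Suppose that $\Psi(f)<\delta c$, and let $\mathcal L$ attain $\Psi(f)$. By the lower bound in (K2) and Step 1, some sequence of graphs satisfying (P1)–(P3) converges locally to $\mathcal L$. Since $\mathcal L$ is supported on trees, their universal covers also converge to $\mathcal L$. By (K1), $f\le\int\psi\,d\rho_{\mathcal L}\le\kappa'\delta$. This proves (5). ∎

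### B. Macroscopic droplets

Let $k=k(c)$ be a matrix on a fixed set $V$, with entries $O(c)$, and put $\bar c=c/|V|$. For every window,

$$
\Psi\Big(\int\varphi\,d\rho^k\Big)\le\frac1{2|V|}\sum_{v,w}\Big[\bar c-k_{vw}+k_{vw}\ln\frac{k_{vw}}{\bar c}\Big]+O(\ln c).
\tag{8}
$$

To see this, split the nodes into $|V|$ classes of even size $n$. Up to factors bounded in $n$, there are $(jn)!/(j!)^{2n}$ bipartite $j$-regular graphs between two classes and $(jn-1)!!/(j!)^n$ graphs that are $j$-regular inside a class [21]. By Stirling's formula, the right side of (8) is the exponential cost of having exactly the degrees $k_{vw}$. On that event $F_\varphi\to\int\varphi\,d\rho^k$ in probability, by (K1). The large deviation upper bound gives (8).

The next proposition is the central step.

**Proposition 2.** *There is an absolute constant $s_0>0$ with the following property. For every droplet, with spectral measure $\nu$, there are $s\in[s_0,1)$ and matrices $k(c)$ such that, for all windows $\varphi$ and all continuous windows $\psi$,*

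$$
\Psi\Big(\int\varphi\,d\rho^{k(c)}\Big)\le c\Big(s-\frac{s^2}2\Big)+o(c),\qquad
\liminf_{c\to\infty}\int\psi\,d\rho^{k(c)}\ge s\,e^{-s/3}\int\psi\,d\nu .
$$

*Proof.* Let $\epsilon$ be a small absolute constant, and take $\ell_p$ from Lemma 2.

*Step 1: choosing the size of the bulk.* Let $n(u)$ count the ports with $\ell_p>u$. Since $\int_0^1n(u)\,du\le|S|$, some $u\in[\epsilon^2e^{-1/\epsilon^2},\epsilon^2]$ satisfies $u\,n(u)\le\epsilon^2|S|$. Define

$$
q=\lfloor\epsilon|S|/u\rfloor,\qquad r=|S|/q,\qquad s=\frac r{1+r}.
$$

Then $u/\epsilon\le r\le2u/\epsilon\le2\epsilon$. In particular $s\ge s_0:=\frac\epsilon2e^{-1/\epsilon^2}$.

Let $B_1=\{p:\ell_p>u\}$ and $B_0=B\setminus B_1$. We have $|B_1|\le2\epsilon q$, and $\ell_p\le\epsilon r$ on $B_0$. Put

$$
L_j=\frac1q\sum_{p\in B_j}\ell_p,\qquad
\alpha_1=-\frac{L_0+L_1}4,\qquad
\alpha_0=\frac{L_0-L_1}4 .
$$

Note that $L_0+L_1\le r$.

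We form a new droplet on the same $S$, with ports $B'=B_1\cup Q$, where $Q$ consists of $q-|B_1|$ new ports. Its couplings are

$$
t'_{xp}=e^{\alpha_1}t_{xp}\quad(p\in B_1),\qquad
t'_{xp}=\frac{e^{\alpha_0}}{|Q|}\sum_{p'\in B_0}t_{xp'}\quad(p\in Q).
$$

None of these choices depends on the energy.

*Step 2: the reaction of the bulk.* Fix $z\in\mathbb H$. Let $G'(z,\gamma)$ solve the new droplet with the field $z$ on $S$ and $\gamma$ on $B'$. We claim that some $\gamma\in\mathbb H$ satisfies

$$
\gamma=\frac1q\sum_{p\in B'}G'_p(z,\gamma),\qquad
\operatorname{Im}G'_x(z,\gamma)\ge e^{-s/3}\operatorname{Im}\!\int\frac{d\nu_x(E)}{E-z}\quad(x\in S).
\tag{9}
$$

For $h\in\mathbb C^B$ with $|h_p|\le0.3\,r$, solve the *original* droplet with the fields $z$ on $S$ and $ie^{h_p}$ on $B$. Call the solution $(G,g)$ and its loads $m_p$. Put

$$
\mu_j=\frac1q\sum_{p\in B_j}m_p,\qquad
m_*=\frac{q\mu_0}{|Q|},\qquad
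\gamma=i\,(1-\mu_0-\mu_1)^{1/2}.
$$

Consider the fixed-point equations

$$
h_p=\begin{cases}
-\alpha_1+\frac12\ln(1-\mu_0-\mu_1), & p\in B_1,\\[4pt]
-\alpha_0+\frac12\ln(1-\mu_0-\mu_1)+\ln\dfrac{1-m_p}{1-m_*}, & p\in B_0 .
\end{cases}
\tag{10}
$$

Lemma 2 gives $|\mu_j-L_j/2|\le L_j/2+O(\epsilon r)$, with absolute constants. It also gives $m_*=\mu_0+O(\epsilon r)$, and $m_p=O(\epsilon r)$ on $B_0$. The right side of (10) therefore equals

$$
\mp\tfrac12\big(\mu_0-\tfrac12L_0\big)-\tfrac12\big(\mu_1-\tfrac12L_1\big)+O(\epsilon r),
$$

with the upper sign on $B_1$. Its modulus is at most $r/4+O(\epsilon r)\le0.3\,r$. By Brouwer's theorem, (10) has a solution.

At this solution define $G'_p=-(1-m_p)/\gamma$ on $B_1$, and let $G'_p$ have the common value $G'_*=-(1-m_*)/\gamma$ on $Q$. Equations (10) imply

$$
G_p=e^{\alpha_1}G'_p\quad(p\in B_1),\qquad G_p=e^{\alpha_0}G'_*\quad(p\in B_0).
$$

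Hence $\sum_{p\in B'}t'_{xp}G'_p=\sum_{p\in B}t_{xp}G_p$. The equations on $S$ thus hold for the new droplet with the same $G_x$ and $g_{xx'}$.

The port equations hold too. The quantity $-G'_p\sum_xt'_{xp}G_x$ equals $m_p$ on $B_1$ and $m_*$ on $Q$, and in both cases this is $1+\gamma G'_p$. All entries lie in $\mathbb H$, so we have found $G'(z,\gamma)$. Its average over the ports is $-(1-\mu_0-\mu_1)/\gamma=\gamma$.

Finally, $d(ie^{h_p},i)\le|h_p|/\cos|h_p|\le s/3$ for small $\epsilon$. Inequality (3) completes the proof of (9).

*Step 3: realization by a graph.* Let $V=S\cup B'$, $\bar c=c/|V|$ and $D=q\lfloor\bar c\rfloor$. Keep the graph on $S$, and set

$$
k_{pp'}=\lfloor\bar c\rfloor,\qquad k_{xp}=\lceil\sqrt D\,t'_{xp}\rceil\qquad(x\in S,\ p,p'\in B').
$$

Take (1) with $t=0$ and $\zeta\equiv z$. In the variables $\hat G_p=\sqrt D\,G_p$ and $\hat g_{pw}=\sqrt D\,g_{pw}$, the node equations read

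$$
-\frac1{G_x}=z+\sum_{x'}k_{xx'}g_{x'x}+\sum_p\frac{k_{xp}}{\sqrt D}\,\hat g_{px},\qquad
-\frac1{\hat G_p}=\frac z{\sqrt D}+\sum_x\frac{k_{xp}}{\sqrt D}\,g_{xp}+\frac1q\sum_{p'}\hat g_{p'p}.
$$

The edge equations that involve ports read

$$
\frac1{g_{xp}}=\frac1{G_x}+\frac{\hat g_{px}}{\sqrt D},\qquad
\frac1{\hat g_{px}}=\frac1{\hat G_p}+\frac{g_{xp}}{\sqrt D},\qquad
\frac1{\hat g_{pp'}}=\frac1{\hat G_p}+\frac{\hat g_{p'p}}D .
$$

As $c\to\infty$, this holomorphic system converges locally uniformly to the equations of the new droplet with port field $\gamma=q^{-1}\sum_p\hat G_p$.

The limiting system has exactly one solution with entries in $\mathbb H$. Existence is (9). For uniqueness, the map $\gamma\mapsto q^{-1}\sum_pG'_p(z,\gamma)$ is a holomorphic self-map of $\mathbb H$ bounded by $1/\operatorname{Im}\gamma$. It is not the identity, so it has at most one fixed point.

An isolated zero of a holomorphic map between spaces of equal dimension persists under small perturbations, by Rouché's theorem in several variables [22]. By uniqueness in Lemma 1, $G_x\to G'_x(z,\gamma)$ for every $z$. By (9) and Stieltjes inversion, every vague limit of the spectral measure at type $x$ dominates $e^{-s/3}\nu_x$. Since $|S|/|V|=s$, the second assertion follows.

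In (8), each pair in $B'\times B'$ contributes $O(1)$ to the sum, and each other pair contributes $\bar c+o(c)$. The bound is therefore $\frac c2[1-(1-s)^2]+o(c)$, which is the first assertion. ∎

## V. The first-order transition

### A. General windows

*Proof of Theorem 1.* We first establish the following property.

$(*)$ There are $f_1,\delta_1>0$ with $f_1/\delta_1>\kappa_+(\varphi)$ such that, for all large $c$, some $f\ge f_1$ has $\Psi(f)\le\delta_1c$.

In cases 1 and 2 we have $\kappa_+=\kappa_-$. This is immediate in case 1, and follows in case 2 from Lemma 3 at $a$ and $b$. The common value is positive, because finite trees are droplets without ports and their eigenvalues are dense. Choose a droplet and a continuous window $\psi\le\varphi$ with $\int\psi\,d\nu>e^{-s_0/6}\kappa_+$. Then Proposition 2 gives $(*)$, since

$$
\frac{s\,e^{-s/3}\int\psi\,d\nu}{s-s^2/2}\ge e^{s/6}\int\psi\,d\nu>\kappa_+ .
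$$

In case 3, let $k$ be the adjacency matrix of a smallest tree with eigenvalue $\lambda\in[a,b]$. By (8),

$$
\Psi(f)\le c/2+O(\ln c)\quad\text{for some }f\ge1/\tau(\lambda).
\tag{11}
$$

So $(*)$ holds whenever $\kappa_+<2/\tau(\lambda)$. For short intervals this follows from Lemma 3. If $0\in[a,b]$, it follows from $\kappa_+\le1$ and $\tau(0)=1$. If $0\notin[a,b]$, the symmetry of $\nu$ gives $\kappa_+\le1/2$. This suffices because $\tau(\pm1)=2$ and $\tau(\pm\sqrt2)=3$.

Now choose $\kappa_+<\kappa'<\kappa''<f_1/\delta_1$, and take $\delta_0$ from Proposition 1. Put

$$
A_2=1/\kappa'',\qquad A_1=\min\{A_2,\ \delta_0/(2\max\varphi)\},\qquad\Delta=\kappa''\delta_0/2 .
$$

Let $f$ be an equilibrium value at some $y\in[0,A_2c]$. Since $\mathcal G(y)\ge0$, we have $\Psi(f)\le yf$. Proposition 1 gives

$$
f/\kappa''\ge\min\{f/\kappa',\delta_0\}-o(1).
$$

Thus, uniformly in this range of $y$, either $f=o(1)$ or $f\ge\Delta$.

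If $y\le A_1c$, then $\Psi(f)\le\delta_0c/2$. The minimum above is then $f/\kappa'$, and the first alternative holds. If $y=A_2c$, then $(*)$ gives

$$
yf\ge\mathcal G(y)\ge yf_1-\delta_1c .
$$

Hence $f\ge f_1-\kappa''\delta_1>0$, and the second alternative holds.

Equilibrium values are nondecreasing in $y$, so the alternatives switch at a single point $y_c\in[A_1c,A_2c]$. There $\mathcal G'(y_c^-)=o(1)$ and $\mathcal G'(y_c^+)\ge\Delta$. The maximizers of $y_cf-\Psi(f)$ lie on both sides of a gap, so $\Psi$ is not convex. ∎

### B. A single eigenvalue

*Proof of Theorem 2.* Suppose that $\mathcal I(\mathcal L)<\infty$, and let $f=\rho_{\mathcal L}(\{\lambda\})$. Let $s$, $\alpha$ and $\beta$ be the probabilities that the root lies in $\mathfrak S$, in $\partial\mathfrak S$ and in neither. By (K3),

$$
\tau f\le s-\tau\alpha\le s-\alpha .
$$

This three-valued label of the root is an almost sure limit of labels that depend on finite balls. By unimodularity, the convergence holds at all nodes simultaneously [23, Lemma 2.3].

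Fix $\epsilon>0$ and a large size cutoff. Apply a sufficiently accurate local rule to a finite graph whose neighborhood law is close to $\mathcal L$. Let $Z$ be the set of nodes labeled $\partial\mathfrak S$. Among the components of the nodes labeled $\mathfrak S$, keep those that are trees below the cutoff and have all their outside neighbors in $Z$. Call their union $S$. Membership in $S$ and $Z$ is a local property, so $|S|/N$ and $|Z|/N$ are within $\epsilon$ of $s$ and $\alpha$.

Put $J=s^2/2+s\beta$. There are $(J+O(\epsilon))N^2$ pairs inside $S$ or between $S$ and the complement of $S\cup Z$. They carry at most $N$ edges. For $c>1$, the probability that such sets exist is at most

$$
3^Nc^Ne^{-(c-1)(J-O(\epsilon))N}.
$$

The lower bound in (K2) gives $\mathcal I(\mathcal L)\ge(c-1)J-\ln(3c)$.

Since $s+\alpha+\beta=1$, we have

$$
2J=\tau f+R,\qquad R=(s-\alpha-\tau f)+\alpha^2+\beta(1-\beta).
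$$

All three terms of $R$ are nonnegative. If $R=o(1)$, then $\tau f$ is $o(1)$ or $1-o(1)$.

Let $f$ be an equilibrium value at $y\ge0$, let $\mathcal L$ attain $\Psi(f)$, and put $y'=y/\tau-c/2$. Together with (11) and $\mathcal G(y)\ge0$, the bound on $\mathcal I$ yields

$$
\max\{0,y'\}-O(\ln c)\le\mathcal G(y)\le y'\tau f-cR/2+O(\ln c).
$$

As $0\le\tau f\le1$, this proves the formula for $\mathcal G$ and shows that $R=O(\ln c/c)$. For a suitable constant $C$, it also excludes $\tau f=1-o(1)$ when $y'<-C\ln c$, and excludes $\tau f=o(1)$ when $y'>C\ln c$. Monotonicity in $y$ completes the proof. ∎

## VI. Final remarks

We have shown that the eigenvalues of ER graphs with large fixed mean degree condense through a first-order transition, for all windows in Theorem 1. The reason is common to every continuous window: a growing droplet saves more in cost than it loses through the reaction of the bulk. For a single eigenvalue, the leading behavior of the transition depends only on the integer $\tau(\lambda)$.

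The proof does not cover every interval. If an endpoint is a totally real algebraic integer, we treat only the intervals of case 3. The obstacle is that eigenvalues may accumulate at such an endpoint on scales that Proposition 1 does not resolve.

We also give no explicit value of $c_0$ and do not identify the condensed phase for a general window. Two further questions are whether a transition occurs at negative bias, as it does for degrees [2], and whether condensation persists for windows on the scale $\sqrt c$.

## References

1. P. Erdős and A. Rényi, Publ. Math. Inst. Hung. Acad. Sci. **5**, 17 (1960).
2. F. L. Metz and I. Pérez Castillo, *Condensation of degrees emerging through a first-order phase transition in classical random graphs*, arXiv:1904.09457.
3. E. Guzmán-González, I. Pérez Castillo and F. L. Metz, *Phase transitions in atypical systems induced by a condensation transition on graphs*, arXiv:1909.10564.
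4. G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **108**, 517 (1997).
5. F. L. Metz and I. Pérez Castillo, Phys. Rev. Lett. **117**, 104101 (2016).
6. I. Pérez Castillo and F. L. Metz, Phys. Rev. E **98**, 020102 (2018).
7. E. Guzmán-González and I. Pérez Castillo, arXiv:2606.17868.
8. C. Bordenave and P. Caputo, Probab. Theory Relat. Fields **163**, 149 (2015); arXiv:1308.5725.
9. F. Augeri, Adv. Math. **466**, 110156 (2025).
10. B. Chin, arXiv:2610.27457.
11. R. Froese, D. Hasler and W. Spitzer, J. Funct. Anal. **230**, 184 (2006).
12. J. W. Helton, R. Rashidi Far and R. Speicher, Int. Math. Res. Not. **2007**, rnm086.
13. C. Mahaux and H. A. Weidenmüller, *Shell-Model Approach to Nuclear Reactions* (North-Holland, 1969).
14. J. Salez, *Spectral atoms of unimodular random trees*, J. Eur. Math. Soc. **22**, 345 (2020); numbering as in arXiv:1609.09374.
15. J. Salez, J. Combin. Theory Ser. B **111**, 249 (2015).
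16. C. Bordenave and M. Lelarge, Random Struct. Algorithms **37**, 332 (2010).
17. M. Abért, A. Thom and B. Virág, *Benjamini–Schramm convergence and pointwise convergence of the spectral measure*, preprint (2013).
18. A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998).
19. T. Rogers, I. Pérez Castillo, R. Kühn and K. Takeda, Phys. Rev. E **78**, 031116 (2008).
20. O. Ajanki, L. Erdős and T. Krüger, *Quadratic Vector Equations on Complex Upper Half-Plane*, Mem. Amer. Math. Soc. **261** (2019).
21. N. C. Wormald, *Models of random regular graphs*, in *Surveys in Combinatorics* (Cambridge University Press, 1999), p. 239.
22. N. G. Lloyd, *Remarks on generalising Rouché's theorem*, J. London Math. Soc. (2) **20**, 259 (1979).
23. D. Aldous and R. Lyons, Electron. J. Probab. **12**, 1454 (2007).
24. C. J. Earle and R. S. Hamilton, Proc. Sympos. Pure Math. **16**, 61 (1970).

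## Appendix A: Derivations for the cavity equations

### 1. Proof of Lemma 1

*Existence and uniqueness.* Let $\eta=\min_v\operatorname{Im}\zeta_v$, and substitute the first equation of (1) into the second. Each unknown then equals $-1/(\zeta_v+\Sigma)$, where $\Sigma$ is a nonnegative linear combination of unknowns. Any solution in $\mathbb H$ is therefore bounded by $1/\eta$.

The corresponding holomorphic map sends the product of the half-discs $\{u\in\mathbb H:|u|<2/\eta\}$ into a compact subset of itself. By the Earle–Hamilton theorem [24], it has a unique fixed point, which is the limit of its iterates. Montel's theorem shows that this limit is holomorphic in $\zeta$.

*Inequality (3).* The Schwarz–Pick lemma on $\mathbb H^V$ gives

$$
d(G_v(\zeta),G_v(\zeta'))\le\max_wd(\zeta_w,\zeta_w').
$$

The function $\ln\operatorname{Im}u$ is 1-Lipschitz for $d$, and (3) follows.

*Approximation by matrices.* Fix an integer $j$. Consider the tree in which a node of type $v$ has $k_{vw}$ neighbors of type $w$ through edges of weight one, and $j$ more through edges of weight $(t_{vw}/j)^{1/2}$. Its weighted adjacency operator $M$ is bounded and self-adjoint.

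By Schur's formula, the diagonal entries of $(M-\zeta)^{-1}$ and of its cavity versions obey (1), with $t_{vw}G_w$ replaced by $t_{vw}\tilde g_{wv}$. Here $1/\tilde g_{vw}=1/G_v+t_{vw}\tilde g_{wv}/j$. All these quantities stay in a compact subset of $\mathbb H$. By uniqueness, they converge to the solution of (1) as $j\to\infty$.

For fixed $j$, this tree is a local limit of finite weighted graphs of bounded degree, with equally many nodes of each type. For $Y=M-\zeta$, the inverse $Y^{-1}=Y^*(YY^*)^{-1}$ is a uniform limit of polynomials in $Y$ and $Y^*$. Its diagonal entries, averaged over each type, therefore converge.

Take a diagonal sequence over a countable dense set of $\zeta$, and extend to all $\zeta$ by Montel's theorem. We obtain finite real symmetric matrices $M$, with $n\to\infty$ indices of each type, having two properties:

- the average of the diagonal of $(M-\zeta)^{-1}$ over type $v$ tends to $G_v(\zeta)$;
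- the block $(v,w)$ vanishes whenever $k_{vw}=t_{vw}=0$.

*Inequality (2).* Let $\Omega$ be the diagonal matrix with entries $\min\{\operatorname{Im}\zeta_v,\operatorname{Im}\zeta_v'\}$. The matrices $\Omega^{1/2}(M-\zeta)^{-1}\Omega^{1/2}$ and $\Omega^{1/2}(M-\zeta')^{-1}\Omega^{1/2}$ have norm at most one. Their difference has rank at most $n|T|$, and hence trace norm at most $2n|T|$. The trace norm bounds the sum of the moduli of the diagonal entries. Dividing by $n$ gives (2). ∎

### 2. Proof of Lemma 2

For a droplet, the approximating matrices have the form

$$
M=\begin{pmatrix}H&X^{\mathsf T}\\X&0\end{pmatrix}.
$$

Let the columns of a real matrix $U$ be an orthonormal basis of the range of $X$. Its rows $u^{\mathsf T}$ satisfy $|u|^2\le1$ and $\sum|u|^2\le n|S|$. Define $\ell_p$ as the limit of the average of $|u|^2$ over type $p$, along a subsequence. It does not depend on the fields.

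Write $X(H-\zeta_S)^{-1}X^{\mathsf T}=U\Lambda U^{\mathsf T}$, where $\operatorname{Im}\Lambda$ is positive definite. The port block of $(M-\zeta)^{-1}$ is $-(\zeta_B+U\Lambda U^{\mathsf T})^{-1}$. For an index $j$ of type $p$ with row $u^{\mathsf T}$, the Woodbury identity gives

$$
1+\zeta_p(M-\zeta)^{-1}_{jj}=e^{-h_p}\,u^{\mathsf T}(1+\Gamma+W)^{-1}u,
$$

where $\Gamma=i\Lambda^{-1}$ and $W=U^{\mathsf T}(e^{-h}-1)U$.

The Hermitian part of $\Gamma$ is nonnegative, so $\|(1+\Gamma)^{-1}-\frac12\|\le\frac12$. Also $\|W\|\le e^\epsilon-1$. Therefore

$$
\big\|e^{-h_p}(1+\Gamma+W)^{-1}-\tfrac12\big\|\le\frac12+\frac{2(e^\epsilon-1)}{2-e^\epsilon}\le\frac12+3\epsilon .
$$

Averaging over the indices of type $p$ proves the lemma. ∎

## Appendix B: Derivations for the spectral weight near a point

We prove Lemma 3. Solve a droplet at $z=\lambda+i\eta$, and put

$$
b_x=\eta|G_x|\le1,\qquad S_\theta=\{x\in S:b_x\ge\theta\}.
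$$

Since

$$
\nu([\lambda-\eta^2,\lambda+\eta^2])\le(1+\eta^2)\,|S|^{-1}\sum_xb_x,
$$

it suffices to bound $\sum_xb_x$. Fix $0<\theta'<\theta<1$. Below, $o(1)$ refers to $\eta\to0$ and is uniform over droplets, and adjacency refers to the graph on $S$.

*Step 1: each component of $S_{\theta'}$ is a tree on which $\sum b_x\le1+o(1)$.* Start from $1/|G_x|\ge\eta+\sum_{w\sim x}\operatorname{Im}g_{wx}$, and iterate the inequality

$$
\operatorname{Im}g_{wx}\ge|g_{wx}|^2\Big(\eta+\sum_{v\sim w,\ v\ne x}\operatorname{Im}g_{vw}\Big).
$$

This gives

$$
\frac1{b_x}\ge\sum_{x=x_0,\dots,x_l}\ \prod_{j=1}^l|g_{x_jx_{j-1}}|^2,
\tag{12}
$$

where the sum runs over the non-backtracking walks from $x$, including the trivial one. In particular $|g_{wx}|^2\le1/b_x$. By (4),

$$
\big|\,b_w-|g_{wx}|^2b_x\big|\le\eta\,b_x^{-1/2}.
\tag{13}
$$

On edges inside $S_{\theta'}$ we thus have $|g_{wx}|^2=(1+o(1))\,b_w/b_x$.

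Restrict (12) to walks in $S_{\theta'}$ of length at most $L=\lceil2/\theta'\rceil$. The products telescope, so the sum of $b_{x_l}$ over these walks is at most $1+o(1)$. A walk of length $L$ and its initial segments would contribute more than $2$. Hence no such walk exists. The component is therefore a tree, and each of its nodes ends one of the counted walks.

*Step 2: few components contained in $S_\theta$ lack the eigenvalue $\lambda$.* Call a component of $S_{\theta'}$ *heavy* if it lies in $S_\theta$. By Step 1, it has at most $2/\theta$ nodes. For $x$ in a heavy component, let $Y_x$ be the sum of the terms of $-1/G_x$ that come from ports or from neighbors outside the component.

An outside neighbor $w$ has $b_w<\theta'$. By (13), $|g_{wx}|\le\epsilon:=(2\theta'/\theta)^{1/2}$ for small $\eta$. From (1) and (4) we have $g_{xw}G_w=g_{wx}G_x$ and $g_{xw}=G_x/(1+g_{wx}G_x)$. Hence

$$
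|G_w|\operatorname{Im}g_{xw}\ge\eta|G_w||g_{xw}|^2\ge\frac{|g_{wx}|\,b_x^2}{\eta+|g_{wx}|\,b_x}\ge\frac{\theta^2|g_{wx}|}{\eta+\epsilon}.
$$

For fixed $w$, the left side sums over $x$ to at most one. The outside neighbors thus contribute at most $|S|(\eta+\epsilon)/\theta^2$ to $\sum_x|Y_x|$.

For the ports, note that $\operatorname{Im}G_x\ge\eta|G_x|^2\ge\theta^2/\eta$ on $S_\theta$. By Lemma 2 with $h=0$,

$$
\sum_{x\in S_\theta}t_{xp}|G_p|\le\frac\eta{\theta^2}|m_p|\le\frac{\eta\,\ell_p}{\theta^2}.
$$

Altogether, $\sum_x|Y_x|\le|S|(2\eta+\epsilon)/\theta^2$.

Let $d_\theta>0$ be the distance from $\lambda$ to the nearest other number that is an eigenvalue of a tree with at most $2/\theta$ nodes. On a heavy component with adjacency matrix $A$, we have $G_x=(A-z-Y)^{-1}_{xx}$.

Suppose that $\lambda$ is not an eigenvalue of $A$ and that $|Y_x|\le d_\theta/2$ throughout the component. Then $|G_x|\le2/d_\theta$, which contradicts $|G_x|\ge\theta/\eta$ for small $\eta$. The number of heavy components without the eigenvalue $\lambda$ is therefore at most

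$$
\frac{2|S|(2\eta+\epsilon)}{\theta^2d_\theta}.
\tag{14}
$$

*Step 3: choice of thresholds.* Fix an integer $J\ge2$ and put $\theta_0=1/J$. Choose $\theta_1>\dots>\theta_J$ below $\theta_0$ successively, so that (14) with $(\theta,\theta')=(\theta_j,\theta_{j+1})$ is at most $|S|/J$ for small $\eta$. These choices do not depend on the droplet.

For some $j<J$, the set $S_{\theta_{j+1}}\setminus S_{\theta_j}$ has at most $|S|/J$ nodes. The components of $S_{\theta_{j+1}}$ then fall into three groups:

- at most $|S|/J$ that are not heavy;
- at most $|S|/J$ that are heavy and lack the eigenvalue $\lambda$;
- at most $|S|/\tau(\lambda)$ that are heavy and have the eigenvalue $\lambda$.

Each component carries weight at most $1+o(1)$, and every other node has $b_x\le1/J$. Thus

$$
\frac1{|S|}\sum_xb_x\le\frac1{\tau(\lambda)}+\frac3J+o(1).
$$

Letting $\eta\to0$ and then $J\to\infty$ proves the lemma. ∎
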